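# Polynomial-time, sample-optimal recovery of locally sparse linear Gaussian causal models with hidden confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear Gaussian structural equation models in which the causal order, the directed edges and the error correlations are all unknown, and bows are allowed. We give a closed-form estimator that costs $O(np^2+p^3)$ operations and recovers the generating graph itself, rather than an equivalence class. The guarantee is for stable, well-conditioned models of maximum degree $\Delta$, with weights of a known order $r$, in which every vertex receives a fixed fraction of $\Delta$ arrowheads from edges outside bows. The graph must also be locally sparse in one of two senses. Either the signs of the weights are random and two vertices share at most $\lambda$ neighbors, where $(\lambda+\log p)\log p\le c\Delta^2r^2$. Or the signs are arbitrary, the girth is at least $C\log\Delta$, $\Delta r\ge C$, and each vertex has few outgoing bows. In both cases a sample of order $\log p/(\Delta r^4)$ suffices, and a lower bound shows that this order cannot be improved. For random graphs with a fixed share of purely bidirected edges, mean degree $d$ between $C\log^2p$ and $cp/\log p$, and randomly signed weights equal to a small multiple of $d^{-1/2}$, the order is $d\log p$. Faithfulness is not assumed.

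## 1. Introduction

When hidden causes are present, a Gaussian covariance matrix can be explained in many ways. In the model

$$X=B^TX+\epsilon,\qquad \epsilon\sim N(0,\Omega),\qquad \Sigma=L^T\Omega L,\qquad L=(I-B)^{-1},\tag{1}$$

a nonzero $B_{jv}$ is a directed edge $j\to v$ and a nonzero $\Omega_{jv}$ is a bidirected edge $j\leftrightarrow v$. The directed edges are acyclic. A pair that carries both kinds of edge is a *bow*.

Asiaee, Pal, O'Quinn and Long (2026) proposed choosing the representation of $\Sigma$ with the fewest edges. They proved that this generically recovers the algebraic equivalence class of a generating graph whose covariance map is finite-to-one. Their statistical results are for a fixed number $p$ of variables and concern global minimizers of a nonconvex criterion. Their algorithm takes time exponential in $p$ and is guaranteed to succeed only from a nearby start. They leave open how the sample size must grow with $p$, and whether the structure can be found by a scalable method.

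We answer both questions for a class of locally sparse graphs, using a different estimator. In this class the answer is the generating graph, with every edge oriented and every bow detected. The following example shows where the information lies.

**Example 1 (Splitting a correlation).** Take unit error variances, an edge $s\leftrightarrow j$ of weight $u$, an edge $j\to v$ of weight $b$, and an edge $j\leftrightarrow v$ of weight $\omega$. Then

$$\Sigma_{jv}=b+\omega,\qquad \Sigma_{js}\Sigma_{jv}-\Sigma_{jj}\Sigma_{sv}=u\,\omega .$$

The first quantity mixes causation with confounding. The second contains only the weights of edges with an arrowhead at $j$. If $s$ is known to be an instrument, the two quantities give $b$ and $\omega$. The covariance of three variables cannot show that $s$ is an instrument. But if $j$ has many neighbors, the products $u\omega$ fill a matrix of rank one, and its factor shows which neighbors point into $j$.

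In a general graph this matrix is perturbed by the paths that avoid $j$. The main work is to show that these paths average out, without assuming that the total strength of the edges at a vertex tends to zero.

### 1.1 Related work

For a known graph, the parameters are identified under the conditions of Brito and Pearl (2002) or Foygel, Draisma and Drton (2012). Sankararaman, Louis and Goyal (2019) study the numerical stability of this identification for bow-free graphs, including random weights.

For an unknown graph, van Ommen and Mooij (2017) introduced algebraic equivalence, and van Ommen (2024) decides it efficiently for two given bow-free graphs. The searches of Nowzohour et al. (2017), Bhattacharya et al. (2021) and Khorasani et al. (2026) optimize nonconvex scores, with no guarantee of reaching the optimum efficiently.

Methods based on conditional independence have high-dimensional guarantees under strong faithfulness (Colombo et al., 2012) and polynomial running time under sparsity (Claassen, Mooij and Heskes, 2013). They return a Markov equivalence class, which is superexponentially large for most mixed graphs (Jahn, Eberhardt and Schulman, 2025). Exact recovery is known for bow-free graphs with non-Gaussian errors (Wang and Drton, 2023). It is also known for independent errors of equal variance (Peters and Bühlmann, 2014), where Gao, Tai and Aragam (2022) found the optimal sample size. We know of no earlier polynomial-time, sample-optimal recovery theorem for Gaussian models with bows.

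Several ideas below have precedents.

- Y-structures use the arrowheads into a vertex to certify its outgoing edges (Mani, Spirtes and Cooper, 2006).
- Kolesár et al. (2015) average over many invalid instruments, and Janzing and Schölkopf (2018) detect confounding from randomly oriented coefficients. In both, the roles of the variables are given.
- Comparing a system with the same system minus one vertex is the cavity method of statistical physics (Mézard, Parisi and Virasoro, 1987).
- Anandkumar et al. (2012) use large girth and decay of correlations to learn undirected Gaussian graphs.
- Evans (2020) showed that models with the same tangent space need effects of order at least $n^{-1/4}$ to be distinguished. The fourth power in our rate is an instance of this.

### 1.2 Contributions

Throughout, the model is well conditioned, has maximum degree $\Delta$, and has weights of order $r$.

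First, we give an estimator that needs no initial point, vertex order or iteration. With random signs, stable coefficients and small common neighborhoods, $n\ge C\log p/(\Delta r^4)$ observations recover all directed edges out of every vertex that receives enough arrowheads. If every vertex does, the whole graph is recovered (Theorem 3). There is no separate limit on the number of bows, and the two edges of a bow may cancel.

Second, the same estimator succeeds for every choice of signs when $\|B\|$ is bounded below one, the girth and $\Delta r$ are large, and outgoing bows are few (Theorem 6). This covers graphs of bounded degree, with $O(\log p)$ observations.

Third, no estimator recovers the graph from $c\log p/(\Delta r^4)$ observations uniformly over these classes, even if it is told the skeleton and the weights (Theorem 7). For randomly signed random graphs in the stated range of degrees, this gives matching bounds of order $d\log p$ (Corollaries 5 and 8).

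### 1.3 Organization

Section 2 states the problem and Section 3 derives the identity behind the estimator. Section 4 gives the recovery theorems, Section 5 the lower bounds, and Section 6 the limitations. The Supplementary Material contains all proofs.

## 2. Background and problem formulation

### 2.1 Graphs, weights and conditioning

Let $G$ be the graph of $\theta=(B,\Omega)$. Two vertices are *neighbors* if some edge joins them, and this relation defines the *skeleton*. We write $N(j)$ for the neighbors of $j$ and $\operatorname{ch}(j)$ for its children, and we set

$$\Delta=\max_j|N(j)|,\qquad \lambda=\max_{j\ne v}|N(j)\cap N(v)|.$$

The *weight* of an edge is its entry in $B$ or $\Omega$. The entry $L_{jv}$ is the total causal effect of $j$ on $v$. We use $\|\cdot\|$ for Euclidean and spectral norms. A constant $K\ge3$ is fixed throughout.

**Assumption 1 (Comparable weights).** Every edge weight has magnitude in $[r,Kr]$.

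**Definition 1 (Well-conditioned parameter).** The parameter $\theta$ is *well conditioned* if all eigenvalues of $\Omega$ and $\Sigma$ lie in $[1/K,K]$.

**Definition 2 (Instrumented vertex).** An *instrument* of $j$ is a vertex $s$ joined to $j$ by exactly one edge, which is $s\to j$ or $s\leftrightarrow j$. The vertex $j$ is *instrumented* if it has at least $\Delta/K$ instruments.

The word refers only to the edge between $s$ and $j$. We impose no exclusion restriction, and the estimator is not told which vertices are instruments. Some condition of this kind is needed. If $j$ receives no arrowheads, any edge $j\to v$ can be replaced by $j\leftrightarrow v$, with adjusted parameters, without changing $\Sigma$.

### 2.2 The estimation target

We observe $n$ independent draws from $N(0,\Sigma)$, with $n$ even.

**Definition 3 (Accuracy).** Let $0<\nu<1/2$. Estimates $(\widehat B,\widehat\Omega)$ are *$\nu$-accurate on a vertex set $J$* if

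$$|\widehat B_{jv}-B_{jv}|\le\nu r\quad(j\in J,\ v\ne j),\qquad |\widehat\Omega_{jv}-\Omega_{jv}|\le\nu r\quad(j,v\in J,\ v\ne j).$$

Thresholding such estimates at $r/2$ recovers all directed edges that leave $J$ and all bidirected edges within $J$. When $J$ contains every vertex, it recovers $G$.

**Problem.** Find conditions under which $G$ can be recovered in polynomial time, and determine the necessary sample size in terms of $p$, $\Delta$ and $r$.

## 3. Identification by vertex deletion

Let $\theta^{(j)}$ be obtained by deleting row and column $j$ from $B$ and $\Omega$. Write $L^{(j)}$ and $\Sigma^{(j)}$ for its total effects and its covariance. Let $X^{(j)}$ solve the reduced equations with the original errors, so that $X^{(j)}_v$ is the value that $X_v$ would take if $X_j$ were set to zero. Define

$$a_{jv}=\operatorname{Cov}(X_j,X_v^{(j)}),$$

the part of $\Sigma_{jv}$ that is not due to the effect of $j$ on $v$.

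**Lemma 1 (Deleting a vertex).** *For all $s,v\ne j$, with sums over $u\ne j$,*

$$L_{jv}=\sum_uB_{ju}L^{(j)}_{uv},\qquad L_{vj}=\sum_uL^{(j)}_{vu}B_{uj},\qquad a_{jv}=\sum_u\big(B_{uj}\Sigma^{(j)}_{uv}+\Omega_{ju}L^{(j)}_{uv}\big),\tag{2}$$

*and*

$$\Sigma_{jv}=a_{jv}+\Sigma_{jj}L_{jv},\qquad \Sigma_{js}\Sigma_{jv}-\Sigma_{jj}\Sigma_{sv}=a_{js}a_{jv}-\Sigma_{jj}\Sigma^{(j)}_{sv}.\tag{3}$$

*The identities (3) also hold when all covariances are replaced by empirical second moments of $(X,X^{(j)})$.*

The left side of the second identity in (3) is observable. If the neighbors of $j$ are nearly uncorrelated once $j$ is deleted, its off-diagonal entries over $N(j)$ are close to those of a rank-one matrix. This gives $a_{j\cdot}$ up to sign. The sign is fixed by the instruments, for which $a_{js}$ is close to $\Sigma_{js}$. The first identity then gives the effects of $j$.

The term $u=v$ in the sum for $a_{jv}$ is

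$$A_{jv}=\Omega_{jv}+\Sigma_{vv}B_{vj},$$

because deleting $j$ does not change the variance of a parent of $j$. The quantity $A_{jv}$ vanishes unless an edge between $v$ and $j$ has an arrowhead at $j$.

## 4. Estimation

The estimator extracts the rank-one factor with one matrix–vector product. Put $\tau=r/(2K)$, and let $\psi(x)=\operatorname{sign}(x)(|x|-\tau)_+$ be the soft threshold.

> **Algorithm 1.**
>
> 1. Split the sample in half, and compute the second-moment matrices $S'$ and $S$ of the two halves.
> 2. For $s\ne j$, set $w_{js}=\psi(S'_{js})$.
> 3. For $v\ne j$, compute
> $$h_{jv}=\sum_{s\ne j,v}w_{js}\,(S_{js}S_{jv}-S_{jj}S_{sv}),\qquad q_j=\sum_{v\ne j}w_{jv}h_{jv}.$$
> 4. Set $\widehat B_{jv}=(S_{jv}-h_{jv}/\sqrt{q_j})/S_{jj}$ if $q_j>0$, and $\widehat B_{jv}=0$ otherwise. Set $\widehat\Omega_{jv}=S_{jv}-S_{jj}\widehat B_{jv}-S_{vv}\widehat B_{vj}$.
> 5. Return the graph $\widehat G$ of the off-diagonal entries of magnitude at least $r/2$.

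The cost is $O(np^2+p^3)$ operations. Both recovery theorems follow from the next proposition.

**Proposition 2 (Sufficient conditions at a vertex).** *For every $K$ and $\nu$ there are $\delta,C>0$ with the following property. Let $\theta$ be well conditioned and satisfy Assumption 1, with $\Delta\ge1/\delta$, and let $n\ge C\log p/(\Delta r^4)$. Outside an event of probability $4p^{-18}$, Algorithm 1 is $\nu$-accurate on the set of instrumented vertices $j$ that satisfy, for all $v\ne j$,*

- **(A)** $|L_{jv}-B_{jv}|\le\delta r$ and $|a_{jv}-A_{jv}|\le\delta r$;
- **(B)** $\sum_{s\in\operatorname{ch}(j)}\psi(\Omega_{js}+\Sigma_{jj}B_{js})\,\Omega_{js}\ge-\delta\Delta r^2$;
- **(C)** $\big|\sum_{s\in N(j)\setminus v}w_{js}\Sigma^{(j)}_{sv}\big|\le\delta\Delta r^3$.

Condition (A) says that direct edges dominate indirect paths. Condition (B) prevents the bows out of $j$ from reversing the sign of the factor. Condition (C) says that the paths avoiding $j$ nearly cancel in Step 3.

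### 4.1 Random signs

We say that $\theta$ has *random signs* if the graph, the error variances and the magnitudes of the weights are fixed, and the signs of the weights are independent and uniform. The two edges of a bow receive independent signs.

**Theorem 3 (Recovery with random signs).** *For every $K$ and $\nu$ there are $c,C>0$ with the following property. Let $\theta$ have random signs and satisfy Assumption 1, and let every row and column of $B$ have squared norm at most $1-1/K$. Suppose that*

$$(\lambda+\log p)\log p\le c\,\Delta^2r^2,\qquad n\ge C\,\frac{\log p}{\Delta r^4}.\tag{4}$$

*Then, with probability at least $1-1/p$, either $\theta$ is not well conditioned or Algorithm 1 is $\nu$-accurate on the set of instrumented vertices. In the second case, $\widehat G=G$ if every vertex is instrumented.*

The graph is arbitrary apart from the stated conditions. It may have triangles, long directed paths and bows on a constant fraction of its adjacent pairs. The natural scale is $\Delta r^2\asymp1$, at which the squared weights at a vertex sum to a constant. There (4) asks that $(\lambda+\log p)\log p$ be small compared with $\Delta$, and that $n$ be of order $\Delta\log p$.

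The proof first shows that no column of $\Sigma^{(j)}$ or $L^{(j)}$ has much off-diagonal mass on $N(j)$. The signs at $j$, which are independent of these matrices, then produce the cancellation in (A) and (C). Condition (C) needs care because $w$ is a nonlinear function of those signs and of the data.

The first alternative in Theorem 3 is rare when $\Delta r^2$ is at most a small constant.

**Lemma 4 (Conditioning).** *There is an absolute constant $c_0>0$ with the following property. Let $\theta$ have random signs, unit error variances and weights of magnitude at most $R$, where $\Delta\ge\log p$ and $\Delta R^2\le c_0$. With probability at least $1-2p^{-20}$, we have $\|B\|\le1/8$ and $\|\Omega-I\|\le1/8$, and hence $\theta$ is well conditioned.*

In the *random mixed graph*, each pair $i<j$ independently carries only $i\to j$ with probability $\pi_{\to}$, only $i\leftrightarrow j$ with probability $\pi_{\leftrightarrow}$, a bow with probability $\pi_{\rm bow}$, and otherwise no edge. Put $d=p(\pi_\to+\pi_\leftrightarrow+\pi_{\rm bow})$. Algorithm 1 does not use the order of the labels.

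**Corollary 5 (Random graphs).** *Fix $\kappa\in(0,1)$ and $0<t\le\sqrt{c_0/2}$. There are $c,C>0$ with the following property. Let $G$ be a random mixed graph with $p\pi_\leftrightarrow\ge\kappa d$ and*

$$C\log^2p\le d\le c\,p/\log p .$$

*Given $G$, take unit error variances, any magnitudes in $[\kappa t/\sqrt d,\ t/\sqrt d]$, and random signs. If $n\ge Cd\log p$, then Algorithm 1 with $r=\kappa t/\sqrt d$ and $K=4/\kappa$ returns $G$ with probability tending to one as $p\to\infty$.*

The upper limit on $d$ is within a logarithmic factor of a complete skeleton.

**Remark 1 (Relation to the sparsest representation).** If $G$ is bow-free and $\theta$ is generic, Theorem 1 of Asiaee et al. (2026) shows that $G$ is a minimum-edge support. Whenever $\widehat G=G$, Algorithm 1 therefore solves their support-selection problem in polynomial time.

**Remark 2 (Beyond conditional independence).** If $s\to j$ and there is a bow from $j$ to $v$, then adding or deleting $s\to v$ does not change the Markov class (Jahn et al., 2025). Conditional independences thus cannot determine such graphs, whereas Theorem 3 does. The bow is found even if its two weights cancel in $\Sigma_{jv}$.

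### 4.2 Arbitrary signs

Large girth can replace random signs. The *girth* is the length of a shortest cycle in the skeleton, so a bow does not count as a cycle.

**Theorem 6 (Recovery for every parameter).** *For every $K$ and $\nu$ there are $c,C>0$ with the following property. Let $\theta$ be well conditioned and satisfy Assumption 1. Suppose that*

$$\|B\|\le1-1/K,\qquad \Delta r\ge C,\qquad \operatorname{girth}(G)\ge C\log\Delta,\qquad n\ge C\,\frac{\log p}{\Delta r^4}.$$

*With probability at least $1-1/p$, Algorithm 1 is $\nu$-accurate on the set of instrumented vertices that are the tail of at most $c\Delta$ bows. In particular, $\widehat G=G$ if all vertices are of this kind.*

There is no exceptional set of parameters here. For fixed $\Delta$ and $r$, the required girth does not grow with $p$ and the sample size is $O(\log p)$.

The conditions on the weights can be met on every graph with large enough $\Delta$. Bilu and Linial (2006) show that a graph of maximum degree $\Delta$ has a signing of spectral norm $O((\Delta\log^3\Delta)^{1/2})$. Applying this to the bidirected edges and to the bipartite graph of the entries of $B$, we may take unit error variances and $r=\Delta^{-2/3}$.

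## 5. Signal strength and sample size

An edge of weight $r$ is typically detected from order $\log p/r^2$ observations. Deciding whether it is causal is harder when $\Delta r^2$ is small. Call a directed edge *simple* if it is not part of a bow. For a simple edge $e=(j\to v)$, let $\theta_e$ be obtained by moving its weight from $B_{jv}$ to $\Omega_{jv}=\Omega_{vj}$, and let $G_e$ be the resulting graph.

**Theorem 7 (Lower bound).** *For every $K$ there is $c>0$ with the following property. Let $p\ge16$, and let $\theta$ satisfy Assumption 1, with unit error variances, $\|B\|\le1/4$, $\|\Omega-I\|\le1/4$, and at least $p$ simple directed edges. Choose one of these edges $e$ uniformly, and draw $n\le c\log p/(\Delta r^4)$ observations from $\theta_e$. Then every estimator, even one that knows $\theta$, fails to return $G_e$ with probability at least $1/2$.*

Passing from $G$ to $G_e$ preserves the skeleton, the bows and every instrument, and $\theta_e$ is well conditioned for $K\ge6$. The alternatives therefore satisfy the same graph conditions as $G$ in Theorems 3 and 6. For random signs we condition on the signs and use Lemma 4. Hence the order $\log p/(\Delta r^4)$ cannot be improved in either theorem, and the critical size of a weight is

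$$r\asymp\Big(\frac{\log p}{n\Delta}\Big)^{1/4}.$$

This differs from the critical order $n^{-1/2}$ that Asiaee et al. (2026) obtain for a single correlated pair, where the type of the edge is not at issue.

The lower bound also holds on average over random graphs.

**Corollary 8 (Random graphs).** *In the setting of Corollary 5, suppose also that $p\pi_\to\ge\kappa d$ and that all magnitudes equal $t/\sqrt d$. There is $c'>0$ such that, if $n\le c'd\log p$, every estimator fails to return $G$ with probability at least $1/2-o(1)$.*

## 6. Discussion

For the graphs considered here, Gaussian observational data separate causation from confounding on every edge. A closed-form procedure does so at the optimal order of sample size. The results do not cover all mixed graphs. They require local sparsity, comparable weights and many instruments, and the constants have not been optimized.

*Vertices with few instruments.* The guarantees are local, so such a vertex does not affect the conclusions at other vertices. Its own outgoing edges may be unidentifiable, and for them an equivalence class remains the appropriate target.

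*Refitting.* The estimated weights are accurate to $\nu r$, but their bias need not vanish as $n$ grows with $p$ fixed. A likelihood refit on $\widehat G$ is the natural next step. We have not analyzed it in high dimensions, and we do not prove that a generating graph with bows is the sparsest representation.

*Dense graphs.* Corollary 5 stops at degree $p/\log p$. At constant density, indirect paths are no longer uniformly smaller than direct edges, and an iterative correction appears to be needed.

---

## Supplementary Material

The constants implicit in $O(\cdot)$ and $\lesssim$ depend only on $K$. We use two standard concentration results (see Vershynin, 2018, Chapters 2 and 5).

**(F1)** Let $Z$ have independent coordinates, each a uniform sign or a standard normal variable. If $f$ is convex and $\Lambda$-Lipschitz, then $|f(Z)-Ef(Z)|\lesssim\Lambda\sqrt{\log p}$ with probability at least $1-p^{-20}$. This follows from the inequality of Talagrand (1995), applied conditionally on the normal coordinates, and from Gaussian concentration for the conditional mean.

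**(F2)** Let $U,U'$ be centered and jointly Gaussian. For $n_0\ge\log p$ independent copies, the empirical mean of $UU'$ is within $O(\operatorname{sd}(U)\operatorname{sd}(U')\sqrt{\log p/n_0})$ of its expectation with probability at least $1-p^{-20}$. This is Bernstein's inequality.

### S1. Proof of Lemma 1, and consequences of conditioning

The entry $L_{uv}$ is the sum over directed paths from $u$ to $v$ of the products of their weights. Splitting off the first or last edge of a path gives the first two identities in (2). Splitting a path at $j$ gives

$$L_{uv}=L^{(j)}_{uv}+L_{uj}L_{jv}\qquad(u,v\ne j).\tag{5}$$

Since $X_v=\sum_uL_{uv}\epsilon_u$, it follows that

$$X_v=X^{(j)}_v+L_{jv}X_j .\tag{6}$$

A parent of $j$ is not a descendant of $j$, so $X_j=\epsilon_j+\sum_uB_{uj}X_u^{(j)}$. Taking the covariance with $X_v^{(j)}$ gives the third identity in (2). From (6), $\Sigma_{jv}=a_{jv}+\Sigma_{jj}L_{jv}$ and

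$$\Sigma_{sv}=\Sigma^{(j)}_{sv}+L_{js}a_{jv}+L_{jv}a_{js}+\Sigma_{jj}L_{js}L_{jv}.\tag{7}$$

Multiplying (7) by $\Sigma_{jj}$ and subtracting from $\Sigma_{js}\Sigma_{jv}$ proves (3). This calculation uses only (6) and bilinearity, so it also applies to empirical moments. ∎

Now let $\theta$ be well conditioned. From $\Sigma=L^T\Omega L$ and $\Omega=(I-B)^T\Sigma(I-B)$ we obtain $\|L\|\le K$ and $\|I-B\|\le K$. By (5), the matrices $L$ and $\Sigma$ still have norm $O(1)$ after one or two vertices are deleted from the model. By (5) and (7), each deletion changes the remaining block of $L$ or $\Sigma$ by a matrix of rank at most two. This change therefore has Frobenius norm $O(1)$.

Each instrument of $j$ contributes at least $r^2$ to $\sum_s(B_{sj}^2+\Omega_{sj}^2)$, and this sum is $O(1)$. If no vertex is instrumented, the recovery statements are empty. We may thus assume that

$$\Delta r^2\lesssim1 .\tag{8}$$

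The bound $n\ge C\log p/(\Delta r^4)$ then gives

$$n\gtrsim C\,\Delta\log p,\qquad n\gtrsim C\,\log p/r^2 .\tag{9}$$

### S2. Proof of Proposition 2

We take $\delta$ small in terms of $K$ and $\nu$, and then $C$ large.

*The sampling event.* Let $\widehat a_{jv}$ and $S^{(j)}$ be the empirical versions of $a_{jv}$ and $\Sigma^{(j)}$ in the second half of the sample. They are unobserved and appear only in the proof. By (F2) and (9), outside an event of probability $4p^{-18}$, we have for all indices

$$|S_{uv}-\Sigma_{uv}|,\quad|S'_{uv}-\Sigma_{uv}|,\quad|\widehat a_{jv}-a_{jv}|\ \le\ \delta r,\tag{10}$$

$$\Big|\sum_{s\in N(j)\setminus v}w_{js}\big(S^{(j)}_{sv}-\Sigma^{(j)}_{sv}\big)\Big|\le\delta\sqrt\Delta\,r^2\Big(\sum_{s\in N(j)}w_{js}^2\Big)^{1/2}.\tag{11}$$

For (11), condition on the first half and apply (F2) to $U=\sum_{s\in N(j)\setminus v}w_{js}X_s^{(j)}$ and $U'=X_v^{(j)}$. We work on this event from now on. In particular, $S_{jj}$ and $S'_{jj}$ lie in $[1/(2K),2K]$.

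*The averaging weights.* Let $j$ be instrumented and satisfy (A)–(C). By (3), (A) and (10),

$$S'_{js}=A_{js}+\Sigma_{jj}B_{js}+O(\delta r),\qquad \widehat a_{js}=A_{js}+O(\delta r).\tag{12}$$

For small $\delta$, this gives $w_{js}=0$ when $s\notin N(j)$. It also gives $|w_{js}|\lesssim r$ and $|\widehat a_{js}|\lesssim r$ for all $s\ne j$. These bounds use only (A) and (10).

Put $m=\sum_{s\neq j}w_{js}\widehat a_{js}$. Since $\psi$ is 1-Lipschitz,

$$m=\sum_{s\in N(j)}\psi(A_{js}+\Sigma_{jj}B_{js})A_{js}+O(\delta\Delta r^2).$$

If $s$ is not a child of $j$, its term is $\psi(A_{js})A_{js}\ge0$. If $s$ is an instrument, then $|A_{js}|\ge r/K$, so its term is at least $r^2/(2K^2)$. For a child we have $A_{js}=\Omega_{js}$, so by (B) the children contribute at least $-\delta\Delta r^2$. Hence, for small $\delta$,

$$\Delta r^2/(4K^3)\le m\lesssim\Delta r^2 .\tag{13}$$

*The rank-one factor.* The empirical form of (3) gives

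$$h_{jv}=\widehat a_{jv}\,(m-w_{jv}\widehat a_{jv})-S_{jj}\sum_{s\in N(j)\setminus v}w_{js}S^{(j)}_{sv}.$$

The last sum is $O(\delta\Delta r^3)$ by (C) and (11). Also $|w_{jv}|\widehat a_{jv}^2\lesssim r^3\le\delta\Delta r^3$. Thus

$$h_{jv}=m\,\widehat a_{jv}+O(\delta\Delta r^3),\qquad q_j=m^2+O(\delta\Delta^2r^4).$$

By (13), $q_j=m^2(1+O(\delta))>0$ and $h_{jv}/\sqrt{q_j}=\widehat a_{jv}+O(\delta r)$. Since $S_{jv}=\widehat a_{jv}+S_{jj}L_{jv}$, we obtain

$$\widehat B_{jv}=L_{jv}+O(\delta r)=B_{jv}+O(\delta r).$$

Finally, (3) and (A) give $\Sigma_{jv}=\Omega_{jv}+\Sigma_{vv}B_{vj}+\Sigma_{jj}B_{jv}+O(\delta r)$. If $v$ also satisfies the hypotheses, then $\widehat\Omega_{jv}=\Omega_{jv}+O(\delta r)$. Choosing $\delta$ small makes both errors at most $\nu r$. ∎

### S3. Proof of Theorem 3

Let $\mathcal E$ be the event that $\theta$ is well conditioned, and take $\delta$ from Proposition 2. Put $\eta=r\sqrt{\lambda+\log p}$. By (4) and (8),

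$$\eta\sqrt{\log p}\le\sqrt c\,\Delta r^2\lesssim\sqrt c,\qquad \log^2p\lesssim c\,\Delta .\tag{14}$$

For small $c$, both $\Delta$ and $p$ are therefore as large as we need. We show that, on $\mathcal E$ and outside an event of probability $O(p^{-16})$, every vertex satisfies (A)–(C). Together with Proposition 2, this proves the theorem.

Each step below conditions on part of the parameter. It assumes only those bounds from Section S1 that concern this part. These bounds hold on $\mathcal E$, and imposing them does not affect the distribution of the remaining signs.

**Step 1: little mass lies on a neighborhood.** We claim that, for all $j\ne v$,

$$\|M_{N(j)\setminus v,\,v}\|\lesssim\eta\qquad\text{for each } M\in\{L^{(j)},\ (L^{(j)})^T,\ \Sigma^{(j)}\}.\tag{15}$$

Fix $j$ and put $N=N(j)$. Within this step we work in the model $\theta^{(j)}$ and omit the superscript $(j)$, so a superscript $(v)$ denotes the further deletion of $v$. Define $\mu(M)=\max_v\|M_{N\setminus v,v}\|$. Lemma 1, applied at $v$, gives

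$$\begin{aligned}
L_{N\setminus v,v}&=L^{(v)}_{N\setminus v,\cdot}\,B_{\cdot v},\\
(L^T)_{N\setminus v,v}&=(L^{(v)T})_{N\setminus v,\cdot}\,(B_{v\cdot})^T,\\
\Sigma_{N\setminus v,v}&=\Sigma^{(v)}_{N\setminus v,\cdot}\,B_{\cdot v}+(L^{(v)T})_{N\setminus v,\cdot}\,\Omega_{\cdot v}+\Sigma_{vv}(L^T)_{N\setminus v,v},
\end{aligned}\tag{16}$$

where the dot ranges over the vertices other than $j$ and $v$.

Each matrix–vector product in (16) has the form $M^{(v)}_{N\setminus v,\cdot}\,b$. The vector $b$ is supported on $N(v)$ and has entries of magnitude at most $Kr$. Its signs are independent of one another and of $M^{(v)}$.

Given $M^{(v)}$, the norm of this product is a convex, $O(r)$-Lipschitz function of those signs. Its mean is at most the square root of its second moment. By (F1),

$$\|M^{(v)}_{N\setminus v,\cdot}\,b\|\le\Big(\sum_ub_u^2\,\|M^{(v)}_{N\setminus v,u}\|^2\Big)^{1/2}+O(r\sqrt{\log p}).$$

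Replacing $M^{(v)}$ by $M$ on the right changes the square root by $O(r)$, because the two matrices differ by $O(1)$ in Frobenius norm. Moreover,

$$\|M_{N\setminus v,u}\|^2\le\mu(M)^2+M_{uu}^2\,\mathbf 1\{u\in N\},$$

and at most $\lambda$ vertices of $N$ lie in the support of $b$. Therefore

$$\|M^{(v)}_{N\setminus v,\cdot}\,b\|\le\|b\|\,\mu(M)+O(\eta).\tag{17}$$

A union bound makes (17) hold for all the $O(p^2)$ products at once.

Put $\rho=\sqrt{1-1/K}$. The rows and columns of $B$ have norm at most $\rho$. The first line of (16) thus gives $\mu(L)\le\rho\,\mu(L)+O(\eta)$, so $\mu(L)\lesssim\eta$. The second line gives $\mu(L^T)\lesssim\eta$ in the same way. The third gives

$$\mu(\Sigma)\le\rho\,\mu(\Sigma)+O(\mu(L^T))+O(\eta).$$

This proves (15), which is a property of $\theta^{(j)}$ alone.

**Step 2: condition (A).** By (2),

$$L_{jv}-B_{jv}=\sum_{u\in N(j)\setminus v}B_{ju}L^{(j)}_{uv},\qquad a_{jv}-A_{jv}=\sum_{u\in N(j)\setminus v}\big(B_{uj}\Sigma^{(j)}_{uv}+\Omega_{ju}L^{(j)}_{uv}\big).\tag{18}$$

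Given $\theta^{(j)}$, both sums are linear in the signs of the edges at $j$. By (15), their coefficient vectors have norm $O(r\eta)$. By (F1) and (14), they are $O(r\eta\sqrt{\log p})=O(\sqrt c\,r)$. This is at most $\delta r$ for small $c$.

**Step 3: condition (B).** The variance $\Sigma_{jj}$ depends only on the parameters among $j$ and its ancestors. It does not depend on the edges between $j$ and its children. Condition on all other signs. The terms in (B) are then independent and $O(r^2)$.

Each term has nonnegative mean. Indeed, $\psi$ is nondecreasing, so for fixed $x$ and a uniform sign of $\omega$,

$$E[\psi(\omega+x)\,\omega]=\tfrac12|\omega|\,\{\psi(x+|\omega|)-\psi(x-|\omega|)\}\ge0 .$$

By Hoeffding's inequality, the sum is at least $-O(r^2\sqrt{\Delta\log p})$ with probability $1-p^{-20}$. By (14), this is at least $-\delta\Delta r^2$ for small $c$.

**Step 4: condition (C).** Fix $j$, put $N=N(j)$ and $n_0=n/2$, and condition on $\theta^{(j)}$. Let $\xi$ collect the signs of the edges at $j$.

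We generate the first half of the sample in a way that separates $\xi$ from the rest. Let $\mathbf E$ be an $n_0\times(p-1)$ matrix with independent $N(0,\Omega^{(j)})$ rows, and let $\zeta\sim N(0,I_{n_0})$. Take $\mathbf E$, $\zeta$ and $\xi$ to be independent. Let $\mathbf X$ and $\mathbf Y$ consist of the columns indexed by $N$ of $\mathbf EL^{(j)}$ and $\mathbf E(\Omega^{(j)})^{-1}$.

On $\mathcal E$, the conditional law of $\epsilon_j$ given the other errors shows that the observations of $X_j$ can be generated as

$$\mathbf XB_{Nj}+\mathbf Y\Omega_{Nj}+\beta_*\zeta,\qquad \beta_*^2=\Omega_{jj}-\Omega_{j\cdot}(\Omega^{(j)})^{-1}\Omega_{\cdot j}\in[0,K].$$

For scalars $\alpha,\beta\in[0,2K]$, define the vector

$$z(\alpha,\beta)=\frac1{n_0}\mathbf X^T\big(\mathbf XB_{Nj}+\mathbf Y\Omega_{Nj}+\beta\zeta\big)+\alpha\,\big(B_{jN}L^{(j)}_{NN}\big)^T\in\mathbb R^N .$$

By (2) and the empirical form of (3), $S'_{js}=z_s(S'_{jj},\beta_*)$ for $s\in N$. On the sampling event (10), the pair $(S'_{jj},\beta_*)$ lies in $[0,2K]^2$.

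The matrices $\mathbf X$ and $\mathbf Y$ have at most $\Delta$ columns and independent Gaussian rows whose covariance has norm $O(1)$. By (9) and the standard bound on the norm of a Gaussian matrix (Vershynin, 2018, Chapter 4), their norms are $O(\sqrt n)$ outside an event of probability $O(p^{-20})$. Condition on such an $\mathbf E$. For fixed $(\alpha,\beta)$, the vector $z$ is then a *linear* function of $(\xi,\zeta)$, with operator norm $O(r+n^{-1/2})=O(r)$.

Fix $v\neq j$. Put $g_s=\Sigma^{(j)}_{sv}$ for $s\in N\setminus v$, so that $\|g\|\lesssim\eta$ by (15). Define

$$f(\xi,\zeta)=\sum_{s\in N\setminus v}|g_s|\,\big(\operatorname{sign}(g_s)\,z_s-\tau\big)_+ .$$

This function is convex and $O(r\eta)$-Lipschitz. Since $\psi(x)=(x-\tau)_+-(-x-\tau)_+$,

$$F(\alpha,\beta):=\sum_{s\in N\setminus v}g_s\,\psi(z_s)=f(\xi,\zeta)-f(-\xi,-\zeta).$$

The two terms on the right have the same mean. By (F1), $|F(\alpha,\beta)|\lesssim r\eta\sqrt{\log p}$ with probability at least $1-2p^{-20}$.

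It remains to make this bound uniform in $(\alpha,\beta)$. Apply it on a grid of mesh $1/p$, which has $O(p^2)$ points. The partial derivatives of $z$ satisfy

$$\|\partial_\alpha z\|\lesssim r\sqrt\Delta,\qquad \|\partial_\beta z\|=\|\mathbf X^T\zeta\|/n_0\lesssim\sqrt{(\Delta+\log p)/n}\lesssim r\sqrt p ,$$

where the second bound holds with probability $1-p^{-20}$ by (F1). Moving to the nearest grid point thus changes $F$ by $O(r\eta/\sqrt p)$.

We may now evaluate $F$ at $(S'_{jj},\beta_*)$. After a union bound over $j$, $v$ and the grid, outside an event of probability $O(p^{-16})$,

$$\Big|\sum_{s\in N(j)\setminus v}w_{js}\Sigma^{(j)}_{sv}\Big|\lesssim r\eta\sqrt{\log p}\le\sqrt c\,\Delta r^3 .$$

For small $c$ this is (C). ∎

### S4. Proofs of Lemma 4 and Corollary 5

Bandeira and van Handel (2016) prove the following bound. A symmetric $p\times p$ matrix $W$ with fixed magnitudes and independent uniform signs, up to symmetry, satisfies

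$$E\|W\|\lesssim\max_i\|W_{i\cdot}\|+\max_{i,j}|W_{ij}|\sqrt{\log p}.$$

Apply it to $\Omega-I$ and to the symmetric dilation $\left(\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right)$. Both norms are convex, $O(R)$-Lipschitz functions of the signs. By (F1), they are $O(R\sqrt\Delta+R\sqrt{\log p})=O(\sqrt{c_0})$ with probability at least $1-2p^{-20}$. The implicit constants here are absolute.

Choose $c_0\le1/2$ so that both norms are at most $1/8$. The eigenvalues of $\Omega$ then lie in $[7/8,9/8]$ and the singular values of $L$ lie in $[8/9,8/7]$. The eigenvalues of $\Sigma$ therefore lie in $[1/3,3]$. This proves Lemma 4.

For Corollary 5, Chernoff bounds show that, with probability tending to one,

$$d/2\le\Delta\le2d,\qquad \lambda\lesssim d^2/p+\log p,$$

and that every vertex is joined to at least $\kappa d/2$ vertices by a bidirected edge alone. Every vertex is then instrumented for $K=4/\kappa$.

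With $R=t/\sqrt d$ we have $\Delta R^2\le c_0$. Hence Lemma 4 applies, and the rows and columns of $B$ have squared norm at most $1/2$. Moreover,

$$\Delta^2r^2\ge\kappa^2t^2d/4,\qquad \Delta r^4\ge\kappa^4t^4/(2d).$$

The hypotheses on $d$ and $n$ therefore imply (4), and Theorem 3 completes the proof. ∎

### S5. Proof of Theorem 6

Take $\delta$ from Proposition 2. From (8) and $\Delta r\ge C$ we obtain

$$r\lesssim1/C,\qquad \Delta\gtrsim C^2 .$$

In particular, $\Delta\ge1/\delta$ for large $C$.

*Distant vertices.* Put $\rho=1-1/K$. Deleting vertices preserves the bounds $\|B\|\le\rho$ and $\|\Omega\|\le K$. Suppose that $u$ and $v$ are at distance at least $D\geq1$ in the skeleton of such a submodel. Expanding $L=\sum_kB^k$ gives

$$|L_{uv}|\le\sum_{k\ge D}\rho^k,\qquad |\Sigma_{uv}|\le K\sum_{k\ge D-1}(k+1)\rho^k .$$

Choose $D=O(\log\Delta)$ so that both bounds are at most $\Delta^{-2}$. For large $C$, the girth exceeds $2D$.

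This has the following consequence. After a vertex is deleted, any remaining vertex is at distance less than $D$ from at most one of its neighbors. Otherwise two paths to distinct neighbors would close a cycle of length at most $2D$.

*Off-diagonal entries.* Let $j,s,v$ be distinct. Apply (2) and (3) at $v$ in the model $\theta^{(j)}$. Each sum in (2) runs over the neighbors $u$ of $v$. At most one of them is at distance less than $D$ from $s$, and it contributes $O(r)$. The others contribute $O(\Delta\cdot r\cdot\Delta^{-2})$ in total. Hence $L^{(j)}_{sv}$, $L^{(j)}_{vs}$ and $\Sigma^{(j)}_{sv}$ are all $O(r)$.

*The conditions at $j$.* At most one neighbor of $j$ is at distance less than $D$ from $v$ once $j$ is deleted. Therefore

$$\sum_{s\in N(j)\setminus v}\big(|L^{(j)}_{sv}|+|\Sigma^{(j)}_{sv}|\big)\lesssim r+\Delta^{-1}\lesssim r .\tag{19}$$

By (18) and (19), the two errors in (A) are $O(r^2)$. This is at most $\delta r$ for large $C$.

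On the sampling event, (12) now gives $|w_{js}|\lesssim r$. By (19), the sum in (C) is $O(r^2)$. This is at most $\delta\Delta r^3$ because $\Delta r\ge C$.

Only bows with tail $j$ contribute to (B), and each contributes $O(r^2)$. If there are at most $c\Delta$ of them, (B) holds for small $c$. Proposition 2 completes the proof. ∎

### S6. Proofs of Theorem 7 and Corollary 8

Let $e=(j\to v)$ be simple, with weight $b$, and note that $|b|\le\|B\|\le1/4$. Write $\mathbf e_j$ for the standard basis vectors, and let $B^\circ$ be $B$ with the entry $B_{jv}$ set to zero.

We compare $\theta$ and $\theta_e$ after the invertible transformation $X\mapsto(I-B^\circ)^TX$. Under $\theta_e$, the transformed vector has covariance

$$P=\Omega+b\,(\mathbf e_j\mathbf e_v^T+\mathbf e_v\mathbf e_j^T).$$

Under $\theta$, it equals $\epsilon+bX_j\mathbf e_v$. With $y=\operatorname{Cov}(\epsilon,X_j)=\Omega L\mathbf e_j$, its covariance is

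$$Q=\Omega+b\,(y\mathbf e_v^T+\mathbf e_vy^T)+b^2\Sigma_{jj}\mathbf e_v\mathbf e_v^T .$$

Since $L=I+LB$,

$$\|y-\mathbf e_j\|\le\|(\Omega-I)\mathbf e_j\|+\|\Omega L\|\,\|B\mathbf e_j\|\lesssim r\sqrt\Delta .$$

Hence $\|P-Q\|_F\lesssim r^2\sqrt\Delta$. The eigenvalues of $P$ and $Q$ lie in a fixed compact subset of $(0,\infty)$. The Kullback–Leibler divergence from $\theta_e$ to $\theta$ is therefore $O(\|P-Q\|_F^2)=O(\Delta r^4)$ per observation.

The graphs $G_e$ are distinct, and there are at least $p$ of them. By Fano's inequality, every estimator errs with probability at least

$$1-\frac{O(n\Delta r^4)+\log2}{\log p}.$$

For $p\ge16$ and small $c$, this is at least $1/2$. This proves Theorem 7.

For Corollary 8, draw $\theta$ from the random model. With probability tending to one it has a bidirected edge outside a bow. Choose such an edge $i\leftrightarrow j$ uniformly, with $i<j$, and move its weight to $i\to j$. Call the resulting parameter $\theta'$, and reveal $\theta'$ to the estimator.

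The possible values of $\theta$ given $\theta'$ are the parameters $\theta'_e$, where $e$ ranges over the simple directed edges of $\theta'$. They all have the same number of edges of each type, so they have the same prior probability and the same probability of producing $\theta'$. Hence $e$ is conditionally uniform.

By Lemma 4 and Chernoff bounds, with probability tending to one, $\theta'$ has maximum degree at most $2d$, has at least $p$ simple directed edges, and satisfies $\|B'\|,\|\Omega'-I\|\le1/4$. On this event, Theorem 7 applies conditionally on $\theta'$, with $r=t/\sqrt d$ and $\Delta r^4\le2t^4/d$. ∎
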